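# Model Averaging for Partially Linear Functional Score Models: A Logarithmic Barrier on the Simplex and Minimax Rates with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based model averaging for partially linear functional score models is usually justified by showing that it matches the best convex combination of the candidates. This paper determines how good that combination is. Suppose the functional predictor is Gaussian and its $k$-th score has an effect of order $k^{-\beta}$, $\beta>1$. Every convex combination of kernel candidates that are not close to interpolating then has average squared loss at least of order $(\log n)^{1-2\beta}$. For undersmoothed candidates we find the exact asymptotic loss. Averaging nested models gains nothing over selection, and averaging all subsets multiplies the loss by an explicit constant between $2/e$ and $8/9$.

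The barrier comes from the constraint on the weights. A Mallows-type criterion with signed weights attains the minimax rate $n^{-r/(r+1)}$, $r=\min(2\beta-1,2s)$, up to a factor $n^{o(1)}$, for functions of infinitely many scores with mixed smoothness $s$. It needs no knowledge of $\beta$, $s$ or the error variances. Signed averaging also gives a root-$n$ asymptotically normal estimator of the linear coefficients. Throughout, the scores are estimated from the same sample.

## 1 Introduction

Regression on a functional predictor commonly starts from functional principal component analysis (FPCA). Let $X$ be a random element of $L^2(\mathcal T)$ whose covariance operator $\mathcal C$ has eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenfunctions $\psi_k$. Then
$$X=\mathbb EX+\sum_{k\ge1}\lambda_k^{1/2}g_k\psi_k ,$$
where the $g_k$ are the standardized functional principal component (FPC) scores. Additive models in the scores were studied in [17, 27]. The partially linear functional score (PLFS) model of Liu, Zhang and Zhang [15] allows a general function of all the scores, together with linear effects of scalar predictors.

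A kernel smoother can handle only a few scores at a time. Following Hansen [8] and Zhang and Wang [28], Liu et al. therefore fit many small models and combine them with weights in the unit simplex. Their main result states that weights chosen by a Mallows-type criterion are asymptotically as good as the best weights in the simplex. This leaves the size of the resulting loss undetermined. In particular, it does not say whether averaging small models overcomes the curse of dimensionality.

For least squares candidates, the gain of averaging over selection is examined in [20, 5]. Optimal bounds on the excess risk over the best combination of affine estimators are given in [19]. Weights outside the simplex are used in [1], and in [14] to combine marginal kernel regressions. Logarithmic rates in functional regression are known to be unavoidable over large smoothness classes [16]. Polynomial rates are possible under mixed smoothness with decaying coordinate effects, when the coordinates are observed or the basis is fixed [10, 18, 12]. A related inefficiency of single regression trees on additive functions is proved in [26].

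We show that averaging on the simplex has a logarithmic rate even for additive and very smooth regression functions, and we compute its exact gain over selection. We then show that signed weights attain the polynomial minimax exponent. The lower bound applies to the very list of candidates used for the upper bound, so the difference is due to the weights.

The signed weights in our proof come from Smolyak's construction and the combination technique [24, 7], together with bandwidth extrapolation [22]. Optimizing such coefficients was proposed in [9]. The difficulty here is that polynomially many ratio estimators are added with large total weight, and all of them use scores estimated from the same curves. Adding up perturbation bounds for the individual smoothers is too crude. We use instead the fact that the estimated scores of a Gaussian sample satisfy the exponential inequalities of an independent sample of size $n/3$. This holds for all $n-1$ scores, including those that are not estimated consistently.

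Section 2 describes the estimators and states the results. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and estimator

We observe independent copies $(Y_i,Z_i,X_i)$, $i=1,\dots,n$, with
$$Y_i=\mu_i+\varepsilon_i=Z_i^T\theta+f(\xi_i)+\varepsilon_i,\qquad \xi_{ik}=\Phi(g_{ik}). \tag{1}$$
Here $\Phi$ is the standard normal distribution function and $Z_i\in\mathbb R^p$, with $p\ge0$ fixed. Write $Z_i=z(\xi_i)+e_i$, where $z(\xi_i)=\mathbb E(Z_i\mid X_i)$. Let $\mathbf Z$ be the $n\times p$ design matrix.

Let $\bar X$ and $\widehat{\mathcal C}$ be the sample mean and covariance, with divisor $n$, and let $(\widehat\lambda_k,\widehat\psi_k)$ be the eigenpairs of $\widehat{\mathcal C}$. The estimated scores are
$$\widehat g_{ik}=\widehat\lambda_k^{-1/2}\langle X_i-\bar X,\widehat\psi_k\rangle,\qquad \widehat\xi_{ik}=\Phi(\widehat g_{ik}),\qquad k\le n-1 .$$

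For a kernel $\kappa$ and $x,y\in[0,1]$, the *plain* weight is $\kappa\{(x-y)/h\}$. The *reflected* weight adds $\kappa\{(x+y)/h\}+\kappa\{(2-x-y)/h\}$ to it. In either case, $w_h(x,y)$ denotes the weight normalized to be a density in $y\in[0,1]$.

Candidate $m$, for $m=1,\dots,M$, uses a set $u_m$ of scores, bandwidths $h_{mk}$, and some columns of $\mathbf Z$. Put
$$W_m(x,y)=\prod_{k\in u_m}w_{h_{mk}}(x_k,y_k),\qquad (\mathbf K_m)_{il}=\frac{W_m(\widehat\xi_i,\widehat\xi_l)}{\sum_{l'}W_m(\widehat\xi_i,\widehat\xi_{l'})}.$$
Let $\widehat\theta_m$ be the least squares coefficient of $(\mathbf I-\mathbf K_m)Y$ on the chosen columns of $(\mathbf I-\mathbf K_m)\mathbf Z$, padded with zeros [25]. The candidate fit is $\mathbf K_mY+(\mathbf I-\mathbf K_m)\mathbf Z\widehat\theta_m$. With plain weights these are the candidates of [15]. They do not depend on the signs of the $\widehat\psi_k$, so we take $\langle\widehat\psi_k,\psi_k\rangle\ge0$.

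For real weights with $\sum_m\omega_m=1$ and vectors $b_m\in\mathbb R^p$, define
$$\widehat\mu(\omega,b)=\sum_m\omega_m\mathbf K_mY+\sum_m(\mathbf I-\mathbf K_m)\mathbf Zb_m,\qquad L_n(\omega,b)=\|\widehat\mu(\omega,b)-\mu\|^2 .$$
Ordinary model averaging takes $\omega$ in the simplex $\mathcal H_n$ and $b_m=\omega_m\widehat\theta_m$. We write $L_n(\omega)$ for its loss. All losses refer to the fit computed from the estimated scores.

### 2.2 Weight choice criterion

Let $j=(j_1,j_2,\dots)$ be a sequence of nonnegative integers with finite support $u(j)$, and put $|j|=\sum_kj_k$. Candidate $j$ uses the scores in $u(j)$, reflected weights, and bandwidths $2^{-j_k}$. Define
$$\mathcal I_N=\Big\{j:\prod_{k\in u(j)}k2^{j_k}\le N\Big\}.$$
This list has at most $N^{1+o(1)}$ members. We choose $(\widehat N,\widehat\omega,\widehat b)$ to minimize
$$C_n(N,\omega,b)=\|Y-\widehat\mu(\omega,b)\|^2+(\log n)^2\Big\{\sum_{j\in\mathcal I_N}|\omega_j|\,\|\mathbf K_j\|_*+|\mathcal I_N|\Big\}. \tag{2}$$
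The minimum is over powers of two $N\le\sqrt n$ and over $(\omega,b)$ indexed by $\mathcal I_N$ with $\sum_j\omega_j=1$. The norm $\|\cdot\|_*$ is the sum of the singular values, and it replaces the trace in Mallows' penalty. For each $N$, minimizing (2) is a convex quadratic program.

We also use explicit signed weights. Fix an integer $s\ge1$, and let $a_0,\dots,a_{s-1}$ solve
$$\sum_ta_t=1,\qquad \sum_ta_t2^{-tl}=0\quad(1\le l<s).$$
Let the symbol $S_0$ stand for omitting a score, and $S_l$ for smoothing it with bandwidth $2^{-l}$. Put $R_0=\Delta_0=S_0$, and for $l\ge1$ put
$$R_l=\sum_ta_tS_{l+t},\qquad \Delta_l=R_l-R_{l-1}.$$
Writing $\Delta_l=\sum_i\chi_{li}S_i$, define for each multi-index $i$
$$\omega_i^*=\sum_{j\in\mathcal I_N}\prod_k\chi_{j_ki_k},\qquad\text{and let}\qquad \mathbf K^*=\sum_i\omega_i^*\mathbf K_i . \tag{3}$$
These weights sum to one, because $\sum_i\chi_{li}=0$ for $l\ge1$.

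### 2.3 Asymptotic results

Let $\beta>1$ and $\gamma_k=Lk^{-\beta}$. The class $\mathcal F(\beta,s,L)$ consists of the continuous functions $v$ on $[0,1]^{\mathbb N}$ with the following two properties. First, for every finitely supported multi-index $\nu$ with $\max_k\nu_k\le s$, the derivative $\partial^\nu v$ is continuous and
$$\|\partial^\nu v\|_\infty\le L\prod_{k:\nu_k>0}\gamma_k .$$
Second, derivatives in $x_k$ of odd order less than $s$ vanish at $x_k\in\{0,1\}$. The second property is void for $s=1$. These are sup-norm versions of the weighted classes of [23], and they allow interactions of every order.

We use the following conditions, where $c$ and $C$ denote positive constants.

**(C1).** $X$ is Gaussian and fully observed. For some $\alpha>1$, $ck^{-\alpha}\le\lambda_k\le Ck^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge ck^{-\alpha-1}$.

**(C2).** The function $f$ and the coordinates of $z$ belong to $\mathcal F(\beta,s,L)$.

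**(C3).** $\mathbb E(\varepsilon\mid Z,X)=0$, $\mathbb E\{\exp(c\varepsilon^2)\mid Z,X\}\le C$ and $\mathbb E\{\exp(c\|e\|^2)\mid X\}\le C$. The matrix $\Sigma=\mathbb E(ee^T)$ is nonsingular.

**(C4).** The kernel $\kappa$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, with $\kappa(0)>0$. All bandwidths lie in $(0,1/2]$.

The eigenvalue requirement in (C1) is that of [15]. Condition (C3) permits unknown heteroscedasticity.

Two more conditions are needed for the lower bound. Let $D_m=\int\sup_yW_m(x,y)\,dx$. For plain weights and a unimodal kernel, this is the trace of the population smoother. Let $E_k$ integrate out the $k$-th coordinate, and let $\tau_k=\|f-E_kf\|_2$ be the total effect of the $k$-th score.

**(C5).** The candidate list is nonrandom, $\log M$ is bounded by a power of $\log n$, and $\max_mD_m/n$ tends to zero faster than every power of $1/\log n$.

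**(C6).** $\tau_k\ge ck^{-\beta}$ for all large $k$.

Condition (C5) excludes smoothers that nearly interpolate, and plays the role of the trace conditions (C11)–(C12) of [15]. The lists $\mathcal I_N$ with $N\le\sqrt n$ satisfy it.

The Epanechnikov kernel with the rule $h=n^{-1/(1+q)}$ used in [15] also satisfies (C5), even with all subsets of size $q\le\log_{10}n-1$ of the $n-1$ scores. In that case $h\le1/10$, and
$$D_m/n\le h\{0.75(1+2h)\}^q\le C\exp(-c\sqrt{\log n}).$$

Put $\widetilde q=\max(1,\max_m|u_m|)$ and $\delta_n=(\max_mD_m/n)^{1/2}+n^{-1/6}+n^{-(\beta-1)/3}$.

**Theorem 1.** *Under Conditions (C1)–(C6), $\widetilde q=O(\log n)$, and the following statements hold with probability tending to one.*

*(a) Simultaneously for all $(\omega,b)$ with $\sum_m\omega_m=1$, writing $\Lambda=\sum_m(|\omega_m|+\|b_m\|)$,*
$$n^{-1}L_n(\omega,b)\ge c(\Lambda\widetilde q)^{1-2\beta}-\Lambda^2\delta_n(\log n)^C .$$

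*(b) $\inf_{\omega\in\mathcal H_n}n^{-1}L_n(\omega)\ge c(\log n)^{1-2\beta}$.*

*(c) If $p=1$, $z=f$ and every candidate includes $Z$, then*
$$\inf_{\omega\in\mathcal H_n}\Big(\sum_m\omega_m\widehat\theta_m-\theta\Big)\ge c(\log n)^{1-2\beta}.$$

Theorem 1 concerns each fixed regression function, and the weights may depend on the data and on $\mu$. Part (b) therefore covers Mallows, jackknife, Bayesian and information-criterion weights. By part (a), when $\max_mD_m\le n^{1-c}$, a polynomial rate requires $\Lambda$ to grow like a power of $n$.

The next result gives exact constants when the smoothing bias is negligible.

**Theorem 2.** *Assume (C1)–(C5), that $z$ is constant, and that $\tau_k\sim\tau k^{-\beta}$ with $\tau>0$. Let $Q=Q_n\to\infty$. Suppose every candidate includes all of $Z$ and at most $Q$ scores, the largest bandwidth is $o(Q^{1/2-\beta})$, and one candidate uses the scores $\{1,\dots,Q\}$. Put $L_n^\circ=n\tau^2Q^{1-2\beta}/(2\beta-1)$. Then the following limits hold in probability.*

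*(a) The loss of the best single candidate, divided by $L_n^\circ$, tends to $1$.*

*(b) If every $u_m$ has the form $\{1,\dots,q\}$, then $\inf_{\mathcal H_n}L_n(\omega)/L_n^\circ\to1$.*

*(c) If every subset of $\{1,\dots,2Q\}$ with at most $Q$ elements occurs among the $u_m$, then*
$$\frac{\inf_{\mathcal H_n}L_n(\omega)}{L_n^\circ}\to2\Big(\frac{2\beta}{2\beta+1}\Big)^{2\beta}\in\Big(\frac2e,\frac89\Big).$$

With the bandwidth rule of [15], one may take $Q=\lfloor c\log n/\log\log n\rfloor$ for small $c$. Hence Theorem 1(b) is sharp up to a power of $\log\log n$. Parts (b) and (c) also agree with the observation in the simulations of [15] that averaging gains more when the candidates are not nested.

We now remove the constraint on the weights. Put $r=\min(2\beta-1,2s)$, and note that $r>1$.

**Theorem 3.** *(a) Under Conditions (C1)–(C4), the minimizer of (2) satisfies, for every $\epsilon>0$,*
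$$\Pr\big\{n^{-1}L_n(\widehat\omega,\widehat b)>n^{-r/(r+1)+\epsilon}\big\}\to0 .$$
*The convergence is uniform over the laws that satisfy these conditions with given constants.*

*(b) Suppose the errors are $N(0,\sigma^2)$ and independent of $(Z,X)$. For all large $n$ and every estimator $\widetilde\mu$, even one that is given $\theta$ and the true scores,*
$$\sup_{f\in\mathcal F(\beta,s,L)}\Pr\big\{n^{-1}\|\widetilde\mu-\mu\|^2\ge cn^{-r/(r+1)}\big\}\ge1/2 .$$

Criterion (2) does not involve $\alpha$, $\beta$, $s$ or $L$. One procedure therefore attains the minimax exponent on all these classes.

**Theorem 4.** *Assume (C1)–(C4), and let $N=\lfloor n^t\rfloor$ in (3) with $1/(2r)<t<1/2$. Let $\widehat\theta^*$ be the least squares coefficient of $(\mathbf I-\mathbf K^*)Y$ on $(\mathbf I-\mathbf K^*)\mathbf Z$. Then*
$$\sqrt n(\widehat\theta^*-\theta)\xrightarrow{d}N\big(0,\ \Sigma^{-1}\mathbb E(\varepsilon^2ee^T)\Sigma^{-1}\big).$$

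This is the limit obtained by Robinson [21] for a finite-dimensional covariate. Root-$n$ results with a functional covariate appear in [2] under small-ball assumptions. Theorem 4 covers Gaussian processes with infinitely many relevant scores, where Theorem 1(c) shows that simplex averages can have logarithmic bias.

## 3 Examples

The simulations in [15] use finite sums with coefficients $1/k$. Their infinite-dimensional analogues with exponent $\beta>1$ are
$$f(\xi)=\exp\Big(\sum_{k\ge1}k^{-\beta}\xi_k\Big)\qquad\text{and}\qquad f(\xi)=\xi_1\xi_2+\xi_3^2+\sum_{k\ge4}k^{-\beta}(\xi_k-\tfrac12).$$
Both belong to $\mathcal F(\beta,1,L)$ for large $L$. They satisfy $\tau_k\sim\tau k^{-\beta}$, with $\tau^2=\mathbb Ef^2/12$ and $\tau^2=1/12$ respectively.

Take $\beta=3/2$. Every simplex average then has average loss at least $c/\log^2n$. In the setting of Theorem 2, all-subset averaging multiplies the loss of the best model by $27/32$. Criterion (2) gives average loss at most $n^{-2/3+o(1)}$, which is the rate for a Lipschitz function of one observed variable.

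The function $\exp\{\sum_kk^{-\beta}\cos(\pi\xi_k)\}$ belongs to $\mathcal F(\beta,s,L_s)$ for every $s$. Signed averaging attains $n^{-1+1/(2\beta)+o(1)}$, which is close to the parametric rate for large $\beta$. The simplex rate remains logarithmic for every $\beta$.

## 4 Conclusion and discussion

In the PLFS model, the best convex combination of kernel candidates is a weak benchmark. If each candidate uses at most $q$ scores, the weights received by the individual scores sum to at most $q$, and kernel smoothing forces $q=O(\log n)$. Negative weights allow polynomially many scores to receive full weight, because effects that have been counted repeatedly can be subtracted.

The results have some limitations. The rotation argument requires a Gaussian predictor, and we have assumed fully observed curves and $\beta>1$. The upper bound uses reflection, since with plain weights the boundary biases of different candidates can accumulate in (3). The bounds in Theorem 3 differ by a factor $n^{o(1)}$. Finally, the penalty in (2) was chosen for the theory, and its finite sample calibration has not been studied here.

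## A Appendix

Write $\|a\|_n^2=\|a\|^2/n$ for a sample vector and $P_n$ for the empirical measure. The norm $\|\cdot\|_2$ refers to the uniform product law, except for functions of Gaussian vectors. The symbol $\widetilde O_p(a)$ means $O_p(a\log^Cn)$. We write $\partial_u=\prod_{k\in u}\partial_k$, and
$$v_J=\mathbb E(v\mid\xi_1,\dots,\xi_J),\qquad T_mv(x)=\int W_m(x,y)v(y)\,dy .$$

A *response* $V=v(\xi)+e_V$ is one of $Y-Z^T\theta$, $f(\xi)$, or a coordinate of $Z$, with $v(\xi)=\mathbb E(V\mid X)$. By (C2),
$$|v(x)-v(y)|\le L\sum_k\gamma_k|x_k-y_k|,\qquad \sum_k\gamma_k<\infty,\qquad \|v-v_J\|_2^2\le CJ^{1-2\beta}. \tag{4}$$
The last bound follows from the Efron–Stein inequality.

### A.1 Some lemmas

The Haar distribution in the first lemma is classical [11]. Inequality (5) follows from a Brascamp–Lieb inequality on the rotation group [3], which extends [4]. We include its heat-flow proof.

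**Lemma 1.** *Let $\mathcal A=\sigma(\bar X,\widehat{\mathcal C})$ and $d=n-1$, with $n$ large. Given $\mathcal A$, the observations have a common law $P$, under which $(\widehat g_1,\dots,\widehat g_d)$ is uniform on the sphere of radius $\sqrt d$. For every function $\varphi$ of one observation, possibly depending on $\mathcal A$,*
$$\mathbb E\{\exp(nP_n\varphi)\mid\mathcal A\}\le(Pe^{3\varphi})^{n/3}. \tag{5}$$
*Under $P$, any $K\le\sqrt n$ of the $\widehat\xi_k$ have a density $\rho$ on $[0,1]^K$ with*
$$\rho\le C,\qquad |\rho(y)-1|\le C\frac{(K+\|\Phi^{-1}(y)\|^2)^2}{n},\qquad \|\rho-1\|_2^2\le C\frac Kn . \tag{6}$$

*Proof.* The matrix $U=n^{-1/2}(\widehat g_{ik})$ has $d$ orthonormal columns spanning $\mathbf 1^\perp$, and $X_i=\bar X+\sum_k\widehat\lambda_k^{1/2}\widehat g_{ik}\widehat\psi_k$. Mix the $n$ curves by an orthogonal matrix that fixes $\mathbf 1$. This preserves their joint law, leaves $\bar X$ and $\widehat{\mathcal C}$ unchanged, and multiplies $U$ on the left by that matrix.

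Hence, given $\mathcal A$, we have $U=U_0O$ with $U_0$ fixed and $O$ Haar distributed on $O(d)$. The rows $a_i$ of $U_0$ satisfy $\sum_ia_ia_i^T=\mathbf I$ and $\|a_i\|^2=d/n$, and $X_i$ is a function of $O^Ta_i$. This proves the first claim.

Let $F_i$ be a function of $O^Ta_i$ that is bounded above and away from zero. On either component of $O(d)$, run the heat flow from $F_i$, and let $h_i$ be the logarithm of the solution. The flow preserves invariance under the rotations that fix $a_i$. Thus $\nabla h_i$, viewed as an antisymmetric matrix, is orthogonal to $\{B:Ba_i=0\}$.

The projection of an antisymmetric $B$ on the orthogonal complement of this space has squared Frobenius norm $2\|Ba_i\|^2/\|a_i\|^2$. These quantities sum over $i$ to $(2n/d)\|B\|_F^2\le3\|B\|_F^2$. By duality, $\|\sum_i\nabla h_i\|_F^2\le3\sum_i\|\nabla h_i\|_F^2$. With $H=\sum_ih_i/3$, integration by parts gives
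$$\frac d{dt}\int e^H=\int e^H\Big\{\frac13\sum_i\|\nabla h_i\|_F^2-\frac19\Big\|\sum_i\nabla h_i\Big\|_F^2\Big\}\ge0 .$$
Comparing $t=0$ with $t=\infty$ yields $\int\prod_iF_i^{1/3}\le\prod_i(\int F_i)^{1/3}$. This extends to all nonnegative $F_i$ by approximation. Taking $F_i=\{\mathbb E(e^\varphi\mid X_i)\}^3$ and using Jensen's inequality gives (5).

With $t=\|\Phi^{-1}(y)\|^2$, the density is
$$\rho(y)=\frac{\Gamma(d/2)}{\Gamma\{(d-K)/2\}(d/2)^{K/2}}\,(1-t/d)_+^{(d-K-2)/2}e^{t/2}.$$
The first factor is $\exp\{O(K^2/d)\}$. The remaining product is largest at $t=K+2$, and equals $\exp[O\{(K+t)^2/d\}]$ for $t\le d/2$. This gives the first two bounds in (6). The third follows from $\rho\le C$ and the bound $\|\rho-1\|_1\le2(K+3)/(d-K-3)$ of Diaconis and Freedman [6], valid for $K\le d-4$. ∎

By (5), the sub-Gaussian and Bernstein inequalities hold for $(P_n-P)\varphi$ given $\mathcal A$, with $n/3$ in place of $n$. Expanding (5) to second order also gives $\operatorname{var}(P_n\varphi\mid\mathcal A)\le3P\varphi^2/n$ for sub-Gaussian $\varphi$.

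**Lemma 2.** *Let $A,A'$ be $d\times K$ matrices with orthonormal columns, and let $w\sim N(0,\mathbf I_d)$. If the derivatives $\partial_u\varphi$, $|u|\le3$, are bounded and continuous, then*
$$\|\varphi(A^Tw)-\varphi(A'^Tw)\|_2^2\le C\|A-A'\|_{\rm op}^2\sum_{1\le|u|\le3}\|\partial_u\varphi\|_2^2 ,$$
*where $C$ is an absolute constant.*

*Proof.* By truncating the Hermite expansion, we may take $\varphi$ to be a polynomial. Put $\epsilon=\|A-A'\|_{\rm op}$. If $\epsilon\ge1/8$, the Gaussian Poincaré inequality suffices.

Otherwise, the matrix $A'A^T+(\mathbf I-A'A'^T)(\mathbf I-AA^T)$ is within $2\epsilon$ of $\mathbf I$. It maps $A$ to $A'$, and maps the orthogonal complement of the range of $A$ into that of $A'$. Its orthogonal polar factor therefore maps $A$ to $A'$ as well. This factor equals $e^B$, with $B$ antisymmetric and $\|B\|_{\rm op}\le C\epsilon$.

Choose coordinates so that $A$ consists of the first $K$ coordinate vectors, and let $H=\nabla^2\varphi$. Rotation invariance bounds the left side of the lemma by $\mathbb E(w^TB\nabla\varphi)^2$. Since $\operatorname{tr}(BH)=0$, Gaussian integration by parts gives
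$$\mathbb E(w^TB\nabla\varphi)^2=\mathbb E\|B\nabla\varphi\|^2+\mathbb E\operatorname{tr}(BHBH).$$
The first term has the required bound. For the second, write $H=H_0+H_1$, where $H_0$ is the diagonal part. The adjoint $\partial_k^*=w_k-\partial_k$ satisfies $\|\partial_k^*\phi\|_2^2=\|\phi\|_2^2+\|\partial_k\phi\|_2^2$. There are three contributions.

First, $|\operatorname{tr}(BH_1BH_1)|\le C\epsilon^2\|H_1\|_F^2$.

Second, $\operatorname{tr}(BH_0BH_0)=-\sum_{j\ne k}B_{jk}^2\,\partial_j^2\varphi\,\partial_k^2\varphi$. Here $\sum_kB_{jk}^2\le C\epsilon^2$, and
$$|\mathbb E\,\partial_j^2\varphi\,\partial_k^2\varphi|=|\mathbb E(\partial_k^*\partial_j\varphi)(\partial_j^*\partial_k\varphi)|\le\|\partial_j\varphi\|_2^2+\|\partial_k\varphi\|_2^2+\|\partial_j\partial_k\varphi\|_2^2 .$$

Third, the cross term has expectation $2\sum_k\mathbb E(\partial_k\varphi)(\partial_k^*\phi_k)$, where $\phi_k=(BH_1B)_{kk}$. We have $\sum_k\phi_k^2\le C\epsilon^4\|H_1\|_F^2$. Because $B_{kk}=0$, we also have $(\partial_k\phi_k)^2\le C\epsilon^4\sum_{|u|=3,\,k\in u}(\partial_u\varphi)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

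The first half of the next proof adapts the relative perturbation method of [13].

**Lemma 3.** *Let $1\le J\le n^t$ for a fixed $t<1/2$, and let $v\in\mathcal F(\beta,s,L)$. Then*
$$P\{v(\xi)-v_J(\widehat\xi)\}^2=\widetilde O_p(J^{1-2\beta}+J/n),$$
$$\max_i|v(\xi_i)-v_J(\widehat\xi_i)|=\widetilde O_p(J^{1-\beta}+J/\sqrt n).$$

*Proof.* Let $G_j=n^{-1/2}(g_{ij}-\bar g_j)_{i\le n}$ and $\eta_{jl}=G_j^TG_l-1_{j=l}$. Put $\ell_j=1+\log j$ and $x=n^{-1/2}\log n$. Bernstein's inequality gives
$$\Pr(|\eta_{jl}|>x\ell_j\ell_l)\le2\exp(-c\ell_j\ell_l\log^2n).$$
We may therefore assume that $|\eta_{jl}|\le x\ell_j\ell_l$ for all $j,l$.

Condition (C1) gives $|\lambda_j-\lambda_k|\ge c\lambda_{\min(j,k)}|j-k|/\max(j,k)$. Consequently,
$$\sum_{j\ne k}\frac{\ell_j^2\lambda_j}{|\lambda_j-\lambda_k|}\le Ck\ell_k^3,\qquad \sup_j\sum_{k\le K,\,k\ne j}\frac{\ell_j\lambda_j}{|\lambda_j-\lambda_k|}\le CK\ell_K^2 . \tag{7}$$

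Let $\psi$ be an eigenfunction, with eigenvalue $\lambda>0$, of an operator on the segment from $\mathcal C$ to $\widehat{\mathcal C}$. Put $y_j=\lambda_j^{1/2}\langle\psi,\psi_j\rangle$ and $\sigma=\sum_j\ell_j|y_j|\in(0,\infty)$. The eigenvalue equation gives
$$|\lambda-\lambda_j|\,|y_j|\le x\lambda_j\ell_j\sigma . \tag{8}$$
If $\lambda=(\lambda_k+\lambda_{k+1})/2$ with $k\le J$, then (7) and (8) give $\sigma\le Cxk\ell_k^3\sigma<\sigma$, a contradiction. No eigenvalue crosses these midpoints along the segment. Hence $|\widehat\lambda_k-\lambda_j|\ge|\lambda_k-\lambda_j|/2$ for $k\le J$ and $j\ne k$.

For $\psi=\widehat\psi_k$, (7) and (8) now give $\sigma\le2\ell_ky_k$. The $k$-th column of $U$ is thus the normalization of $G_k+\sum_{j\ne k}\Gamma_{jk}G_j$, where
$$|\Gamma_{jk}|=|y_j/y_k|\le4x\ell_j\ell_k\lambda_j/|\lambda_j-\lambda_k| .$$
Set $\Gamma_{kk}=0$. For $K\le J$, (7) and Schur's test bound the operator norm of the first $K$ columns of $\Gamma$ by $CxK\ell_K^4$. For a unit vector $a\in\mathbb R^K$,
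$$\Big\|\sum_j(\Gamma a)_jG_j\Big\|^2\le\|\Gamma a\|^2+x\Big(\sum_j\ell_j|(\Gamma a)_j|\Big)^2\le C(xK\ell_K^4)^2(1+xK).$$
The normalizing factors are $1+O(xK\ell_K^4)$. Writing $[K]$ for the first $K$ columns, we obtain
$$\|U_{[K]}-G_{[K]}\|_{\rm op}\le CKn^{-1/2}\log^5n,\qquad K\le J. \tag{9}$$

The matrix $A=U^TG_{[J]}$ is $\mathcal A$-measurable. Under $P$, we have $\widehat g=w$ and $g_k=\bar g_k+(A^Tw)_k$ for $k\le J$, with $w$ uniform on the sphere of radius $\sqrt d$. Linear forms in $w$ are sub-Gaussian. So (9) and a union bound give $\max_{i\le n,\,k\le J}|g_{ik}-\widehat g_{ik}|=\widetilde O_p(J/\sqrt n)$. With (4), this proves the second assertion.

For the first assertion, $P\{v(\xi)-v_J(\xi)\}^2$ has expectation $O(J^{1-2\beta})$. It remains to compare $v_J(\xi)$ with $v_J(\widehat\xi)$. The singular values of $A$ are those of a Gaussian matrix, and equal $1+O_p(\sqrt{J/n})$. Replace $\bar g$ by $0$, replace $A$ by its polar factor, and rescale $w$ by an independent radius so that it is standard Gaussian. By (4), these replacements cost $O_p(\sqrt{J/n})$ in $L^2$ norm.

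Now write $v_J-v_0$ as the sum of $v_{\min(K,J)}-v_{\lfloor K/2\rfloor}$ over powers of two $K<2J$. Let $\varphi$ be one such term, composed with $\Phi$ in each coordinate. Then
$$\sum_{1\le|u|\le3}\|\partial_u\varphi\|_2^2\le CK^{1-2\beta}.$$
For sets $u$ meeting $(K/2,K]$, this follows directly from (C2). For the other sets, apply the Efron–Stein inequality to $\partial_uv$. Lemma 2 and (9) bound the remaining $L^2$ distance by
$$\widetilde O_p\Big\{\sum_K\big(Kn^{-1/2}+\sqrt{J/n}\big)K^{1/2-\beta}\Big\}=\widetilde O_p(\sqrt{J/n}),$$
since $\beta>1$. ∎

**Lemma 4.** *Assume (C1)–(C5). Then $\widetilde q=O(\log n)$, and the following hold uniformly in $m$ and $x$.*

*(a) If $\varphi$ and $W_m$ together involve at most $K\le\sqrt n$ scores, then*
$$P\{W_m(x,\widehat\xi)\varphi(\widehat\xi)\}=T_m\varphi(x)+O(\|\varphi\|_\infty K^2n^{-1}\log^2n).$$

*(b) Let $V'$ be a bounded function of $X$, possibly depending on $\mathcal A$, with or without an added error $e_V$. With $a_m(x)=n^{-1}\sup_yW_m(x,y)$,*
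$$(P_n-P)\{W_m(x,\widehat\xi)V'\}=\widetilde O_p\{a_m(x)^{1/2}+a_m(x)\}.$$

*Proof.* The density $w_h(x,\cdot)$ is supported on $[x-h,x+h]\cap[0,1]$. Therefore
$$\int\sup_yw_h(x,y)\,dx\ge\max\{2\log2,\ 1/(2h)\}.$$
Since $D_m\le n$, this gives $|u_m|\le C\log n$ and $h_{mk}\ge1/(2n)$. Also $w_h\le C/h$, and $w_h$ is $C/h^2$-Lipschitz in $x$. So $W_m$ and its Lipschitz constant are at most $n^C$.

Under the density $W_m(x,\cdot)$, each coordinate has density at most $Cn$. Hence $\Phi^{-1}(y_k)$ has fourth moment $O(\log^2n)$, and (a) follows from (6).

In particular, $PW_m(x,\widehat\xi)\le2$. For integers $l\ge2$, it follows that
$$P|W_m(x,\widehat\xi)V'|^l\le l!\,C^l\{na_m(x)\}^{l-1}.$$
Apply Bernstein's inequality from Lemma 1 on a grid of mesh $n^{-C'}$ in $[0,1]^{u_m}$. The logarithm of the total number of grid points is $O(\log M+\log^2n)$. For large $C'$, the discretization error is $O_p(1/n)$, while $a_m(x)\ge1/n$. This proves (b). ∎

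**Lemma 5.** *Assume (C1)–(C5). Associate with the sample vectors $v(\xi)$, $e_V$ and $\mathbf K_mV$ the random variables $v(\xi)$, $e_V$ and $T_mv(\xi)$. Uniformly over responses and candidates, the normalized inner product of any two of these vectors equals the expected product of the associated variables, up to $\widetilde O_p(\delta_n)$.*

*Proof.* Take $J=\lfloor n^{1/3}\rfloor$ and $V'=v_J(\widehat\xi)+e_V$. By Lemma 3, $\max_i|V_i-V_i'|=\widetilde O_p(\delta_n)$. The same bound holds after multiplication by the stochastic matrix $\mathbf K_m$.

At $x=\widehat\xi_i$, the numerator and denominator of $(\mathbf K_mV')_i$ are $P_n\{W_m(x,\widehat\xi)V'\}$ and $P_nW_m(x,\widehat\xi)$. By Lemma 4, they differ from $T_mv_J(x)$ and $1$ by $\widetilde O_p\{a_m(x)^{1/2}+a_m(x)+n^{-1/3}\}$. Use this where the bound is at most $1/2$, and use $\max_i|V_i'|=\widetilde O_p(1)$ elsewhere. This gives
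$$\|\mathbf K_mV'-T_mv_J(\widehat\xi)\|_n^2=\widetilde O_p\{P_n\min(1,a_m)+n^{-2/3}\}.$$
By Lemma 1, $P_n\min(1,a_m)\le CD_m/n+\widetilde O_p(n^{-1/2})$ uniformly in $m$.

We may therefore replace the vectors by $v_J(\widehat\xi)$, $e_V$ and $T_mv_J(\widehat\xi)$. A product of two bounded ones involves $O(J)$ scores. By (5) and (6), its sample mean is within $\widetilde O_p(n^{-1/3})$ of its uniform integral. A product of a bounded one with $e_V$ has $P$-mean zero, and (5) applies again. Products of two errors give ordinary independent averages. Finally, $\|v-v_J\|_\infty=O(\delta_n)$. ∎

In the next lemma, $a\prec b$ means that $a=O_p(n^\epsilon b)$ for every $\epsilon>0$.

**Lemma 6.** *Assume (C1)–(C4), and let $N\asymp n^t$ with $0<t<1/2$. Then $\omega^*$ is supported in $\mathcal I_{N'}$ for some $N'=N^{1+o(1)}$. For every response $V$,*
$$\|\mathbf K^*V-v(\xi)\|_n^2\prec N^{-r}+N/n,\qquad |\mathcal I_{2N'}|+\sum_j|\omega_j^*|\,\|\mathbf K_j\|_*\prec N .$$

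*Proof. Step 1: counting.* For $j\in\mathcal I_N$ we have $|u(j)|!\le N$, so $|u(j)|=o(\log N)$ and $C^{|u(j)|}=N^{o(1)}$. At most $\binom{\lfloor\log_2N\rfloor}{|u|}=N^{o(1)}$ members of $\mathcal I_N$ have a given support $u$. For every $\epsilon>0$,
$$\sum_{j\in\mathcal I_N}2^{|j|}\le N^{1+\epsilon}\prod_k\Big\{1+\sum_{l\ge1}2^l(k2^l)^{-1-\epsilon}\Big\}=O(N^{1+\epsilon}).$$

The array $(\chi_{li})$ has bounded absolute row and column sums. A nonzero term in (3) has $u(i)\subseteq u(j)$ and $i_k\le j_k+s$. Hence $\omega^*$ has the stated support, involves only the first $N$ scores, and satisfies
$$\sum_j|\omega_j^*|2^{|j|}\prec N. \tag{10}$$
The bound on $|\mathcal I_{2N'}|$ also follows, and the list $\mathcal I_{N'}$ satisfies (C5).

*Step 2: the population smoother.* Interpret $S_0$ as integration and $S_l$ as the operator with reflected kernel $w_{2^{-l}}$. These are self-adjoint Markov operators. For $l\ge1$, $S_l$ is convolution applied to the even 2-periodic extension of its argument.

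The kernel of $R_l$, $l\ge1$, has vanishing moments of orders $1,\dots,s-1$. Taylor's formula and the boundary conditions give
$$\|\Delta_l\phi\|_\infty\le C2^{-sl}\max(\|\phi'\|_\infty,\|\phi^{(s)}\|_\infty),\qquad l\ge1 .$$
Apply this one coordinate at a time, with a superscript indicating the coordinate. Then
$$\Big\|\prod_{k\in u(j)}\Delta_{j_k}^{(k)}v\Big\|_\infty\le L\prod_{k\in u(j)}C\gamma_k2^{-sj_k}. \tag{11}$$
The right side is summable over all $j$. With $\Delta_j=\bigotimes_k\Delta_{j_k}$, telescoping gives $v=\sum_j\Delta_jv$. By (3),
$$T^*:=\sum_j\omega_j^*T_j=\sum_{j\in\mathcal I_N}\Delta_j .$$

For $l\ge1$, $\Delta_l$ is self-adjoint and annihilates constants. Thus $\Delta_j$ preserves the Hoeffding subspace indexed by $u(j)$ and annihilates the others. Step 1 then gives $\|T^*\|_{\rm op}\prec1$.

For the bias, use orthogonality between supports. Within each support, use the Cauchy–Schwarz inequality with weights $2^{-\epsilon|j|}$. For small $\epsilon>0$,
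$$\|v-T^*v\|_2^2\le L^2\sum_{j\notin\mathcal I_N}\prod_{k\in u(j)}C_\epsilon k^{-2\beta}2^{(\epsilon-2s)j_k}\le L^2N^{-r+2\epsilon}\prod_k\Big\{1+C_\epsilon k^{r-2\epsilon-2\beta}\sum_{l\ge1}2^{(r-\epsilon-2s)l}\Big\}.$$
The last product is finite. Lemma 3, (6) and Markov's inequality give
$$\|T^*v(\widehat\xi)-v(\xi)\|_n^2\prec N^{-r}+N/n .$$

*Step 3: expansion of the ratios.* Put $H_j(x)=W_j(x,\widehat\xi)\{V-T_jv(x)\}$, and define
$$A_j^0(x)=PH_j(x),\qquad A_j^1(x)=(P_n-P)H_j(x),\qquad B_j(x)=P_nW_j(x,\widehat\xi).$$
At the sample points,
$$\mathbf K^*V=T^*v+\sum_j\omega_j^*A_j^0+\sum_j\omega_j^*A_j^1+\sum_j\omega_j^*(A_j^0+A_j^1)(B_j^{-1}-1). \tag{12}$$

Let $\rho$ be the density under $P$ of the first $N$ estimated scores, and put
$$\phi(y)=\rho(y)\,\mathbb E_P\{v(\xi)\mid(\widehat\xi_1,\dots,\widehat\xi_N)=y\}-v_N(y).$$
Lemma 3 and (6) give $\|\phi\|_2^2\prec N^{-r}+N/n$. By Lemma 4(a) with $\varphi=1$, we have $A_j^0=T_j\phi+O(n^{-1}\log^4n)$.

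The first sum in (12) is therefore $T^*\phi$ plus an error that is uniformly $\prec N/n$. The function $T^*\phi$ is $\mathcal A$-measurable. So (6), Step 2 and Markov's inequality give the required bound on its empirical norm.

*Step 4: the fluctuation term.* Put $A=\sum_j\omega_j^*A_j^1$ and $H=\sum_j\omega_j^*H_j$. We first show that $\sup_xPH(x)^2\prec N$. Writing each factor of $W_j$ as $1+(w_h-1)$ gives
$$\sum_j\omega_j^*T_jv(x)W_j(x,y)=\sum_{i\in\mathcal I_{N'}}m_i(x)\prod_{k\in u(i)}\{w_{2^{-i_k}}(x_k,y_k)-1\}, \tag{13}$$
where $m_i$ is the sum of $\omega_j^*T_jv$ over all $j$ that agree with $i$ on $u(i)$. By (3),
$$m_i=\sum_{j\in\mathcal I_N}\prod_{k\in u(i)}\big(\chi_{j_ki_k}S_{i_k}^{(k)}\big)\prod_{k\notin u(i)}\Delta_{j_k}^{(k)}\,v .$$
The bounded column sums of $\chi$ and the summability in (11) give $\|m_i\|_\infty\le C^{1+|u(i)|}$.

Terms of (13) with different supports are orthogonal in $y$, and term $i$ has squared norm at most $C^{1+|u(i)|}2^{|i|}$. By Step 1, the squared $L^2(dy)$ norm of (13) is $\prec N$. The same argument applies with $v=1$. Since $\rho$ and $\mathbb E(V^2\mid X)$ are bounded, $\sup_xPH(x)^2\prec N$. The variance bound after Lemma 1 now gives
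$$\mathbb E(PA^2\mid\mathcal A)\prec N/n .$$

We still need to pass from $PA^2$ to $P_nA^2$, because $A$ depends on the sample. A compactly supported Lipschitz kernel has an integrable Fourier transform. Fourier inversion therefore writes $W_j(x,y)$ as a mixture of products $a(x)b(y)$ with $|a|,|b|\le1$, of total mass at most $C^{|u(j)|}2^{|j|}$. By (10),
$$A(x)=\int a_\zeta(x)\,(P_n-P)b_\zeta\;\nu(d\zeta).$$
Here $|a_\zeta|\le1$, $|b_\zeta|\le1+|V|$, and $\nu$ is a nonrandom measure of total mass $\prec N$. Hence
$$(P_n-P)A^2=\iint(P_n-P)(a_\zeta a_{\zeta'})\,(P_n-P)b_\zeta\,(P_n-P)b_{\zeta'}\;\nu(d\zeta)\nu(d\zeta').$$
By (5), each of the three factors has conditional $L^3$ norm $O(n^{-1/2})$. Hölder's inequality gives $|(P_n-P)A^2|\prec N^2n^{-3/2}\le N/n$. Thus $\|A\|_n^2\prec N/n$.

*Step 5: the remainder.* Put $\sigma_j=(2^{|j|}/n)^{1/2}$. Lemma 4 gives $\|B_j-1\|_\infty+\|A_j^1\|_\infty\prec\sigma_j$ uniformly in $j$. In particular, all $B_j\ge1/2$ with probability tending to one.

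Since $T_j$ is an $L^2$ contraction, $\mathbb E(\|A_j^0\|_n\mid\mathcal A)\le C\|\phi\|_2+Cn^{-1}\log^4n$. By (10), the last sum in (12) has empirical norm
$$\prec\sum_j|\omega_j^*|\sigma_j(\sigma_j+\|\phi\|_2)\prec\frac Nn+\frac N{\sqrt n}\|\phi\|_2 .$$
This proves the first bound of the lemma.

Finally, the Fourier representation and $B_j\ge1/2$ give $\|\mathbf K_j\|_*\le2C^{|u(j)|}2^{|j|}$. The second bound follows from (10). ∎

### A.2 Proof of Theorem 1

The bound on $\widetilde q$ is in Lemma 4. Put $a_m=b_m-\omega_m\theta$ and $\bar a=\sum_ma_m$. Then
$$\widehat\mu(\omega,b)-\mu=\sum_m\omega_m\{\mathbf K_m(Y-\mathbf Z\theta)-f(\xi)\}+\sum_m(\mathbf I-\mathbf K_m)\mathbf Za_m .$$
By Lemma 5, uniformly in $(\omega,b)$,
$$n^{-1}L_n(\omega,b)=\|R\|_2^2+\bar a^T\Sigma\bar a+\Lambda^2\widetilde O_p(\delta_n), \tag{14}$$
where
$$R=\sum_mT_m(\omega_mf-z^Ta_m)-f+z^T\bar a .$$

Let $d_kv=v_k-v_{k-1}$. These differences are orthogonal. Telescoping over the coordinates after $k$ and using (C2) gives
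$$\big|\,\|d_kf\|_2-\tau_k\big|\le L\gamma_k\sum_{l>k}\gamma_l=o(k^{-\beta}). \tag{15}$$
Also, $d_kT_mv=0$ if $k\notin u_m$, and $\|d_kT_mv\|_\infty\le L\gamma_k$ otherwise.

Put $\pi_k=\sum_{m:k\in u_m}(|\omega_m|+\|b_m\|)$, so that $\sum_k\pi_k\le\Lambda\widetilde q$. By (C6), for all large $k$,
$$\|d_kR\|_2\ge k^{-\beta}(c_0-C_0\pi_k-C_0\|\bar a\|).$$
If $\|\bar a\|\ge c_0/(4C_0)$, then $\bar a^T\Sigma\bar a$ is bounded away from zero, and (a) holds.

Otherwise, take $K=\lceil C_1\Lambda\widetilde q\rceil$ with $C_1$ large. At least half of the $k\in(K,2K]$ have $\pi_k\le c_0/(4C_0)$. Summing $\|d_kR\|_2^2$ over these indices gives $\|R\|_2^2\ge cK^{1-2\beta}$. This proves (a).

By Lemma 5, with probability tending to one, every normalized Gram matrix of $(\mathbf I-\mathbf K_m)\mathbf Z$ dominates $\Sigma/2$, and $\max_m\|(\mathbf I-\mathbf K_m)Y\|_n\le C$. Thus $\max_m\|\widehat\theta_m\|\le C$, and $\Lambda$ is bounded for ordinary model averaging. Part (b) follows from (a) and (C5).

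In the setting of (c), Lemma 5 gives, uniformly in $m$,
$$\widehat\theta_m-\theta=\frac{\|f-T_mf\|_2^2}{\Sigma+\|f-T_mf\|_2^2}+\widetilde O_p(\delta_n).$$
The argument for (a) gives $\|f-T_mf\|_2^2\ge c\widetilde q^{\,1-2\beta}$, which proves (c). ∎

### A.3 Proof of Theorem 2

Since $z$ is constant, Lemma 5 gives $\max_m\|\widehat\theta_m-\theta\|=\widetilde O_p(\delta_n)$. By (4) and the bandwidth assumption,
$$\max_m\|T_mf-\mathbb E(f\mid\xi_k,\,k\in u_m)\|_\infty=o(Q^{1/2-\beta}).$$
Also $Q=O(\log n)$. In view of (14), it suffices to minimize
$$\mathcal L(\omega)=\sum_A\|f^A\|_2^2\Big(\sum_{m:A\not\subseteq u_m}\omega_m\Big)^2,$$
where $f=\sum_Af^A$ is the Hoeffding decomposition.

Let $x_k=\sum_{m:k\notin u_m}\omega_m$. Then $0\le x_k\le1$ and $\sum_k(1-x_k)\le Q$. The inner sum in $\mathcal L$ lies between $x_{\max A}$ and $\sum_{k\in A}x_k$. For $k\ne l$ we have $\|(I-E_k)(I-E_l)f\|_2\le L\gamma_k\gamma_l$. Therefore
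$$\sum_k\|d_kf\|_2^2x_k^2\le\mathcal L(\omega)\le\sum_k\tau_k^2x_k^2+L^2\Big(\sum_k\gamma_k^2x_k\Big)^2. \tag{16}$$
By (15), both $\|d_kf\|_2^2$ and $\tau_k^2$ are asymptotic to $\tau^2k^{-2\beta}$.

For a single candidate, $x_k=1$ except at no more than $Q$ indices. For nested candidates, $x_k=1$ for all $k>Q$. In both cases (16) gives the lower bound $\{1-o(1)\}\tau^2Q^{1-2\beta}/(2\beta-1)$. The candidate $\{1,\dots,Q\}$ attains it. This proves (a) and (b).

For (c), put $K=(2\beta+1)Q/(2\beta)$. The function $k^{-2\beta}x^2+2K^{-2\beta}(1-x)$ is minimized on $[0,1]$ at $x_k^*=\min\{1,(k/K)^{2\beta}\}$. Comparison with integrals gives $Q-1\le\sum_k(1-x_k^*)\le Q$, and
$$\sum_kk^{-2\beta}(x_k^*)^2\sim K^{1-2\beta}\Big(\frac1{2\beta+1}+\frac1{2\beta-1}\Big)=2\Big(\frac{2\beta}{2\beta+1}\Big)^{2\beta}\frac{Q^{1-2\beta}}{2\beta-1}. \tag{17}$$

Fix $k_0$ and sum the minimizing inequality over $k>k_0$. Every admissible $x$ then satisfies
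$$\sum_{k>k_0}k^{-2\beta}x_k^2\ge\sum_kk^{-2\beta}(x_k^*)^2-O(k_0K^{-2\beta}).$$
Letting $n\to\infty$ and then $k_0\to\infty$ in (16) gives the lower bound.

For the upper bound, $1-x^*$ vanishes beyond $2Q$ and lies in the polytope $\{\pi\in[0,1]^{2Q}:\sum_k\pi_k\le Q\}$. The vertices of this polytope are the indicators of sets with at most $Q$ elements. Hence some $\omega\in\mathcal H_n$ has $x=x^*$. For this $\omega$, the last term in (16) is $O(Q^{2(1-2\beta)})$, and (17) completes the proof. ∎

### A.4 Proof of Theorem 3

(a) Condition on all the predictors. Let $\Pi_N$ be the orthogonal projection onto the span of $\mu$, the vectors $\mathbf K_j\mu$, and the columns of $(\mathbf I-\mathbf K_j)\mathbf Z$, for $j\in\mathcal I_N$. Its rank is $O(|\mathcal I_N|)$. For every $(\omega,b)$ indexed by $\mathcal I_N$,
$$\varepsilon^T\{\widehat\mu(\omega,b)-\mu\}=(\Pi_N\varepsilon)^T\{\widehat\mu(\omega,b)-\mu\}+\sum_j\omega_j\,\varepsilon^T(\mathbf I-\Pi_N)\mathbf K_j\varepsilon .$$

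Take an orthonormal basis of the range of each $\Pi_N$, and the singular vectors of each $(\mathbf I-\Pi_N)\mathbf K_j$. There are polynomially many such vectors. By (C3), with probability tending to one, all their inner products with $\varepsilon$ are at most $C\sqrt{\log n}$ in absolute value. On this event,
$$\|\Pi_N\varepsilon\|^2\le C|\mathcal I_N|\log n,\qquad |\varepsilon^T(\mathbf I-\Pi_N)\mathbf K_j\varepsilon|\le C\|\mathbf K_j\|_*\log n .$$

Let $\operatorname{pen}(N,\omega)$ be the penalty in (2). For large $n$, simultaneously for all $(N,\omega,b)$,
$$2|\varepsilon^T\{\widehat\mu(\omega,b)-\mu\}|\le\tfrac12L_n(\omega,b)+\operatorname{pen}(N,\omega).$$
Applying this to both sides of $C_n(\widehat N,\widehat\omega,\widehat b)\le C_n(N,\omega,b)$ yields
$$L_n(\widehat\omega,\widehat b)\le\inf_{N,\omega,b}\{3L_n(\omega,b)+4\operatorname{pen}(N,\omega)\}.$$

Construct $\omega^*$ with $N=\lfloor n^{1/(r+1)}\rfloor$, and put $b_j^*=\omega_j^*\theta$. Since $r>1$, a power of two in $[N',2N']$ is admissible in (2) for large $n$. Moreover,
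$$\widehat\mu(\omega^*,b^*)-\mu=\mathbf K^*(Y-\mathbf Z\theta)-f(\xi).$$
By Lemma 6, both the loss and the penalty of this choice are $\prec n^{1/(r+1)}$. All bounds used depend only on the constants in the conditions. This proves (a).

(b) Let $N=\lfloor n^{1/(r+1)}\rfloor$. If $r=2\beta-1$, put $\phi_k=\sqrt2\cos(\pi\xi_k)$ for $k\le N$. Otherwise put $\phi_k=\sqrt N\phi(N\xi_1-k+1)$, where $\phi$ is smooth, has compact support in $(0,1)$, and satisfies $\|\phi\|_2=1$.

In both cases the $\phi_k$ are orthonormal. For small $c_0$, every function $c_0n^{-1/2}\sum_{k\le N}\pm\phi_k$ belongs to $\mathcal F(\beta,s,L)$. The empirical Gram matrix of the $\phi_k$ has expected squared Frobenius distance $O(N^2/n)=o(1)$ from the identity.

Condition on a design for which its eigenvalues lie in $[1/2,2]$. The Varshamov–Gilbert lemma provides $e^{cN}$ sign vectors, chosen independently of the design, whose functions have pairwise squared empirical distances at least $cc_0^2N/n$. Their Kullback–Leibler divergences are at most $Cc_0^2N/\sigma^2$.

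For small $c_0$, Fano's inequality gives an average testing error of at least $3/4$. Averaging over the design proves (b), since $N/n\asymp n^{-r/(r+1)}$. ∎

### A.5 Proof of Theorem 4

Let $\mathbf e$ be the matrix with rows $e_i^T$, and write
$$(\mathbf I-\mathbf K^*)\mathbf Z=\mathbf e+R_Z,\qquad (\mathbf I-\mathbf K^*)(Y-\mathbf Z\theta)=\varepsilon+R_Y .$$
Then $R_Y=(\mathbf I-\mathbf K^*)f(\xi)-\mathbf K^*\varepsilon$. By Lemma 6 and the choice of $t$, the empirical norms of $R_Y$, of $(\mathbf I-\mathbf K^*)f(\xi)$, and of the columns of $R_Z$ are all $o_p(n^{-1/4})$. Hence
$$n^{-1}(\mathbf e+R_Z)^T(\mathbf e+R_Z)\xrightarrow{p}\Sigma,\qquad R_Z^TR_Y=o_p(\sqrt n).$$

Three other terms remain. Given all the predictors, $R_Z^T\varepsilon$ has mean zero and variance $o_p(n)$. Given the curves, the same is true of $\mathbf e^T(\mathbf I-\mathbf K^*)f(\xi)$. Also given the curves, $\mathbf e^T\mathbf K^*\varepsilon$ has second moment at most $C\|\mathbf K^*\|_F^2$. By Lemma 6, $\|\mathbf K^*\|_F\le\|\mathbf K^*\|_*\prec N$, so this moment is $o_p(n)$ as well.

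It follows that
$$\sqrt n(\widehat\theta^*-\theta)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^ne_i\varepsilon_i+o_p(1),$$
and the central limit theorem completes the proof. ∎

## References

[1] Ando, T., & Li, K. C. (2014). A model-averaging approach for high-dimensional regression. *Journal of the American Statistical Association*, 109, 254–265.

[2] Aneiros-Pérez, G., & Vieu, P. (2006). Semi-functional partial linear regression. *Statistics & Probability Letters*, 76, 1102–1110.

[3] Barthe, F., Cordero-Erausquin, D., Ledoux, M., & Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011, 2177–2216.

[4] Carlen, E. A., Lieb, E. H., & Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14, 487–520.

[5] Cui, B., & Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

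[6] Diaconis, P., & Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23, 397–423.

[7] Griebel, M., Schneider, M., & Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 263–281. North-Holland.

[8] Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

[9] Hegland, M., Garcke, J., & Challis, V. (2007). The combination technique and some generalisations. *Linear Algebra and its Applications*, 420, 249–275.

[10] Ingster, Yu. I., & Suslina, I. A. (2007). Estimation and detection of high-variable functions from Sloan–Woźniakowski space. *Mathematical Methods of Statistics*, 16, 318–353.

[11] James, A. T. (1954). Normal multivariate analysis and the orthogonal group. *Annals of Mathematical Statistics*, 25, 40–75.

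[12] Jiao, S., & McKeague, I. W. (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.

[13] Jirak, M., & Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics*, 412, 108808.

[14] Li, D., Linton, O., & Lu, Z. (2015). A flexible semiparametric forecasting model for time series. *Journal of Econometrics*, 187, 345–357.

[15] Liu, S., Zhang, H., & Zhang, J. (2021). Model averaging estimation for partially linear functional score models. arXiv:2105.00953.

[16] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6, 1745–1778.

[17] Müller, H. G., & Yao, F. (2008). Functional additive models. *Journal of the American Statistical Association*, 103, 1534–1544.

[18] Okumoto, S., & Suzuki, T. (2022). Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *International Conference on Learning Representations*.

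[19] Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[20] Peng, J., & Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229, 246–262.

[21] Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56, 931–954.

[22] Schucany, W. R., & Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72, 420–423.

[23] Sloan, I. H., & Woźniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *Journal of Complexity*, 14, 1–33.

[24] Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 240–243.

[25] Speckman, P. (1988). Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society: Series B*, 50, 413–436.

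[26] Tan, Y. S., Agarwal, A., & Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *International Conference on Artificial Intelligence and Statistics*.

[27] Wong, R. K. W., Li, Y., & Zhu, Z. (2019). Partially linear functional additive models for multivariate functional data. *Journal of the American Statistical Association*, 114, 406–418.

[28] Zhang, X., & Wang, W. (2019). Optimal model averaging estimation for partially linear models. *Statistica Sinica*, 29, 693–718.
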